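\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\xx}{\mathtt{x}}
\newcommand{\pp}{\mathtt{p}}
\newcommand{\vv}{\mathtt{v}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\imi}{\mathrm{i}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\Fr}{\mathrm{Fr}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Sharp lower deviation bounds for the norm of infinitely divisible vectors and independent sums}
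\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exponential moment conditions give Gaussian-like upper quantiles for the norm of a random vector $\xi$.
We show that for lower quantiles such conditions can give no more than Chebyshev's inequality, and that for infinitely divisible vectors and independent sums they are not needed.
For every infinitely divisible $\xi$ with Gaussian covariance $B_0$ and L\'evy measure $\nu$, we prove
\[
\E\,\ex^{-\|\xi\|^2/2}\le
\det\Bigl(I+B_0+\int 2\bigl(1-\ex^{-\|y\|^2/2}\bigr)\frac{yy^\top}{\|y\|^2}\,\nu(dy)\Bigr)^{-1/2}.
\]
No moments are assumed, and the weight under the integral cannot be increased at any jump length.
For a centered $\xi$ with two moments, this yields an explicit lower deviation bound.
A converse shows that the bound is exact up to a factor $1+o(1)$ for each symmetric law, at levels $\ex^{-\xx}$ with $\xx$ large but small relative to the stable rank of $\Var(\xi)$.
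With four moments, the lower tail of $\|\xi\|^2$ is sub-gaussian with variance proxy equal to its variance.
For i.i.d.\ sums with four moments, this holds approximately below a level $\xx_c$, and an example shows that the order of the correction is optimal.
We apply the results to the Frobenius loss of the empirical covariance.
\end{abstract}

\noindent\emph{AMS Subject Classification:} Primary 60E15. Secondary 60E07, 62E17

\tableofcontents

\section{Introduction}

For a centered Gaussian vector $\xi$ in $\R^d$ with covariance $B$, the squared norm satisfies for every $\xx>0$
\begin{equation}\label{LM}
\begin{split}
\P\Bigl(\|\xi\|^2>\tr B+2\sqrt{\xx\tr B^2}+2\|B\|\xx\Bigr)&\le \ex^{-\xx},\\
\P\Bigl(\|\xi\|^2<\tr B-2\sqrt{\xx\tr B^2}\Bigr)&\le \ex^{-\xx};
\end{split}
\end{equation}
see \cite{LM}.
The first line extends to sub-gaussian vectors \cite{HKZ}.
Spokoiny \cite{Sp} studied it when the moment generating function is controlled only on a ball, with Bernoulli sums and empirical covariance as examples.
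He obtained a counterpart of the second line in one case, the empirical covariance of a Gaussian sample, with restrictions on $\xx$ and on the sample size.
We ask how far this lower bound can be improved and extended.

Earlier answers involve strong assumptions or unspecified constants.
The second line of \eqref{LM} is extended in \cite{Sp2} to sub-gaussian i.i.d.\ sums whose length is much larger than the squared effective dimension.
Empirical covariance is treated in \cite{PNS} under a moment condition; in the isotropic case the sample size must be at least of order $d^4$.
Optimal constants for both tails are obtained in \cite{Sk} for quadratic forms in independent strictly sub-gaussian variables.
The principle that lower tails need few moments is known from \cite{Ol}.
Small ball inequalities \cite{Es,Ha,RV} need no moments, but their constants do not locate $\|\xi\|^2$ near $\tr B$.
Berry--Esseen bounds for balls and ellipsoids \cite{NSSU,Zh} do locate it, but their additive errors exclude very small probabilities.

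The exponential moment condition of \cite{Sp} cannot settle the question.
Even with an exact variance proxy, it allows a polynomial lower tail, whose worst case we compute in Proposition~\ref{Pcantelli}.
What matters is the additive structure shared by the examples in \cite{Sp}.
Our main result bounds the Laplace transform of $\|\xi\|^2$, for any infinitely divisible vector or independent sum, by that of a Gaussian vector with a trimmed covariance.
We identify the best possible trimming.
One consequence is
\begin{equation}\label{intro}
\P\Bigl(\|\xi\|^2<\E\|\xi\|^2-\sqrt{2\xx\Var\|\xi\|^2}\Bigr)\le \ex^{-\xx},\qquad \xx>0,
\end{equation}
for every centered infinitely divisible $\xi$ with four moments.
In the Gaussian case this is exactly the second line of \eqref{LM}.
With only two moments we obtain a lower deviation bound and, for symmetric laws, a matching converse.

As in \cite{Sp}, we write the Laplace transform as a Gaussian average of the characteristic function.
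Expanding that function near zero is what restricts the dimension there.
We avoid the expansion by adding the jumps in order of increasing length.
A correlation inequality of Regev and Stephens-Davidowitz \cite{RSD}, see also \cite{Pr}, reduces each step to dimension one, where we prove a sharp estimate.

Section~\ref{SID} presents the bounds for infinitely divisible vectors and their optimality.
Section~\ref{Ssums} deals with independent sums and Section~\ref{Scov} with empirical covariance.
Appendix~\ref{Acorr} contains the correlation inequality and Appendix~\ref{Auni} the univariate estimate.

\section{Lower deviations for infinitely divisible vectors}\label{SID}

We work under the following condition on a random vector $\xi$ in $\R^d$.
\begin{description}
\item[(ID)] \emph{$\xi$ is infinitely divisible with Gaussian covariance $B_0$ and L\'evy measure $\nu$. In particular,}
\[
\bigl|\E\,\ex^{\imi\langle u,\xi\rangle}\bigr|=\ex^{-F(u)},\qquad
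F(u)=\frac12\,u^\top B_0u+\int\bigl(1-\cos\langle u,y\rangle\bigr)\,\nu(dy).
\]
\end{description}
Linear images inherit this condition, so the results also cover $\|Q\xi\|$ for any linear mapping $Q$.
Throughout, $\gamma$ is a standard normal vector independent of everything else.
For $\mu>0$ put
\[
L(\mu)=\sup_{a\in\R^d}\E\exp\Bigl(-\frac{\mu}{2}\|\xi-a\|^2\Bigr).
\]
Markov's inequality gives $\P(\|\xi-a\|^2\le z)\le \ex^{\mu z/2}L(\mu)$ for all $a$ and $z$.

\subsection{Main results}

Define a weight $\kappa$ and a trimmed version $K(y)$ of the matrix $yy^\top$ by
\[
\kappa(s)=2\bigl(1-\ex^{-s/2}\bigr),\qquad
K(y)=\kappa(\|y\|^2)\,\frac{yy^\top}{\|y\|^2},\qquad K(0)=0.
\]
Since $\kappa(s)\le\min\{s,2\}$, the function $K$ is integrable against every L\'evy measure.

\begin{theorem}\label{Tdet}
Assume {\rm(ID)}. For $\mu>0$, let $B_\mu=\mu B_0+\int K(\sqrt\mu\,y)\,\nu(dy)$. Then
\begin{equation}\label{det}
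L(\mu)\le \E\,\ex^{-F(\sqrt\mu\,\gamma)}\le\det(I+B_\mu)^{-1/2}.
\end{equation}
\end{theorem}

Gaussian vectors give equality in \eqref{det}.
The next result shows that the contribution of the jumps is optimal as well.

\begin{theorem}\label{Topt}
{\rm(i)} Theorem~\ref{Tdet} holds with a Borel weight $\widetilde\kappa\ge0$ in place of $\kappa$ if and only if $\widetilde\kappa(s)\le\kappa(s)$ for every $s>0$.

{\rm(ii)} Fix a covariance matrix $B_0$ and a finite measure $\rho$ on $(0,\infty)$.
There are symmetric infinitely divisible vectors $\xi_k$ in $\R^{d+k}$, with Gaussian covariance $B_0\oplus0$ and with intensity $\rho$ of squared jump lengths, whose matrices $B_{\mu,k}$ satisfy
\[
\lim_{k\to\infty}\det(I+B_{\mu,k})^{1/2}\;\E\,\ex^{-\mu\|\xi_k\|^2/2}=1
\qquad\text{for all }\mu>0.
\]
\end{theorem}

Now let $\xi$ be centered with a finite covariance $B=B_0+\int yy^\top\nu(dy)\ne0$.
Write $\pp=\tr B$, $\vv^2=\tr B^2$, $\lambda=\|B\|$, and
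\[
\DD(A)=\frac12\bigl\{\tr A-\log\det(I+A)\bigr\},\qquad \psi(s)=\ex^{-s/2}-1+\frac s2 .
\]
The lower deviations are described by
\begin{equation}\label{Lambda}
\Lambda(\mu)=\DD(\mu B)+\int\psi(\mu\|y\|^2)\,\nu(dy),\qquad
z(\xx)=\inf_{\mu>0}\frac{2\{\xx+\Lambda(\mu)\}}{\mu}.
\end{equation}
To interpret $\Lambda$, let $G\sim\mathcal N(0,B)$, and let $T$ be the sum of $\|y\|^2$ over an independent Poisson process with intensity $\nu$.
Then $\Lambda(\mu)$ is the log-Laplace transform at $\mu/2$ of the centered variable $(\|G\|^2-\pp)+(T-\E T)$.

\begin{theorem}\label{Tquant}
Assume {\rm(ID)}, $\E\xi=0$, and $0<\E\|\xi\|^2<\infty$.

{\rm(i)} For all $\mu>0$ we have $\log L(\mu)\le-\mu\pp/2+\Lambda(\mu)$. For all $\xx>0$ and $a\in\R^d$,
\begin{equation}\label{upper}
\P\bigl(\|\xi-a\|^2<\pp-z(\xx)\bigr)\le\ex^{-\xx}.
\end{equation}

{\rm(ii)} Let $\xi$ be symmetric. Then for all $\mu>0$
\begin{equation}\label{revL}
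\log\E\,\ex^{-\mu\|\xi\|^2/2}\ge-\frac{\mu\pp}{2}+\frac{\Lambda(\mu)}{(1+\mu\lambda)^2}.
\end{equation}
If moreover $0<\eps<1/5$, $\xx\ge3\eps^{-2}$, and $5\lambda\xx\le\eps^3z(\xx)$, then
\begin{equation}\label{lower}
\P\bigl(\|\xi\|^2<\pp-(1-5\eps)\,z(\xx)\bigr)\ge\ex^{-\xx}.
\end{equation}
\end{theorem}

The bound $\DD(\mu B)\ge\mu^2\vv^2/\{4(1+\mu\lambda)\}$, used separately for $\mu\lambda\le1$ and $\mu\lambda>1$, gives
$z(\xx)\ge\min\{\vv\sqrt{2\xx},\,\vv^2/(4\lambda)\}$.
Hence \eqref{lower} applies with $\eps\to0$ whenever $1\ll\xx\ll\vv^2/\lambda^2$.
In this zone, $z(\xx)$ is the true lower deviation of each symmetric law up to a factor $1+o(1)$, even if the fourth moment is infinite.

\begin{corollary}\label{Cvar}
Assume {\rm(ID)}, $\E\xi=0$, and $0<\E\|\xi\|^4<\infty$. Then
\[
\sigma^2:=\Var\|\xi\|^2=2\vv^2+\int\|y\|^4\,\nu(dy),\qquad
\Lambda(\mu)\le\frac{\mu^2\sigma^2}{8},\qquad z(\xx)\le\sigma\sqrt{2\xx}.
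\]
In particular, \eqref{intro} holds for all $\xx>0$.
\end{corollary}

Finally, condition (ID) cannot be replaced by the exponential moment condition of \cite{Sp}, even when the variance proxy equals the variance.

\begin{proposition}\label{Pcantelli}
Let $d\ge2$, $g\in(0,\infty]$, and $\sqrt{2d}\le t\le d$.
Over all $\xi$ in $\R^d$ with $\Var(\xi)=I$ and $\log\E\,\ex^{\langle u,\xi\rangle}\le\|u\|^2/2$ for $\|u\|\le g$,
\[
\max\P\bigl(\|\xi\|^2\le d-t\bigr)=\frac{2d}{2d+t^2}.
\]
\end{proposition}

\subsection{Proof of Theorem~\ref{Tdet}}

By scaling, take $\mu=1$.
The identity $\ex^{-\|w\|^2/2}=\E\,\ex^{\imi\langle\gamma,w\rangle}$ and Fubini's theorem give the first inequality in \eqref{det}.

For the second, it suffices to consider $B_0=0$ and a finitely supported $\nu$.
Indeed, the inequality is preserved when $F$ converges pointwise and $B_1$ converges.
We may therefore restrict $\nu$ to $\{1/k\le\|y\|\le k\}$ and approximate it weakly by finitely supported measures.
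A Gaussian part $B_0=\sum_j\lambda_je_je_j^\top$ is the limit, as $\delta\to0$, of atoms of mass $\lambda_j\delta^{-2}$ at the points $\delta e_j$.

For such $\nu$, let $S$ be the symmetric compound Poisson vector with characteristic function $\ex^{-F}$.
Its covariance is $B=\int yy^\top\nu(dy)$. Define
\begin{equation}\label{fdef}
f_S(w)=\frac{\E\,\ex^{-\|S+w\|^2/2}}{\E\,\ex^{-\|S\|^2/2}}
=\frac{\E\bigl\{\cos\langle\gamma,w\rangle\,\ex^{-F(\gamma)}\bigr\}}{\E\,\ex^{-F(\gamma)}},
\qquad \ell(s)=\frac{s}{\kappa(s)}.
\end{equation}
The function $\ell$ increases because $\kappa$ is concave, and $K(y)=yy^\top/\ell(\|y\|^2)$.

\begin{lemma}\label{Lshift}
For every $w\ne0$,
\[
2\{1-f_S(w)\}\ge w^\top\bigl\{\ell(\|w\|^2)I+B\bigr\}^{-1}w .
\]
\end{lemma}

\begin{proof}
Take a unit vector $e$ with $\alpha=\langle e,w\rangle>0$, and put $Y=\langle e,S\rangle$.
Lemma~\ref{Lproj} gives $f_S(w)\le f_Y(\alpha)$.
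By Lemma~\ref{Luni} and $\alpha\le\|w\|$,
\[
2\{1-f_S(w)\}\ge\frac{\alpha^2}{\ell(\alpha^2)+e^\top Be}\ge\frac{\langle e,w\rangle^2}{e^\top\{\ell(\|w\|^2)I+B\}e}.
\]
Maximizing over $e$ proves the claim.
\end{proof}

Order the atoms of $\nu=\sum_j\nu_j\delta_{y_j}$ so that $0<\|y_1\|\le\|y_2\|\le\cdots$.
Starting from the zero measure, raise their masses from $0$ to $\nu_j$ one after another.
Consider the stage at which $w=y_j$ has mass $t$.
Let $F_t$, $S_t$, and $A_t$ be the exponent, the vector, and the integral of $K$ for the current measure.
By \eqref{fdef},
\[
\frac{d}{dt}\log\E\,\ex^{-F_t(\gamma)}=-\{1-f_{S_t}(w)\}.
\]
No current atom is longer than $w$. With $\ell=\ell(\|w\|^2)$, this implies $\ell A_t\ge\Var(S_t)$. Hence
\[
\frac{d}{dt}\,\frac12\log\det(I+A_t)=\frac12\,w^\top(\ell I+\ell A_t)^{-1}w
\le\frac12\,w^\top\{\ell I+\Var(S_t)\}^{-1}w .
\]
By Lemma~\ref{Lshift}, the product $\det(I+A_t)^{1/2}\,\E\,\ex^{-F_t(\gamma)}$ never increases.
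Its initial value is one, and \eqref{det} follows.

\subsection{Proof of Theorem~\ref{Topt}}

A smaller weight only increases the right side of \eqref{det}.
For the converse, let $d=1$ and let $\xi$ be compound Poisson with jumps $\pm\sqrt s$, each of intensity $t/2$.
As $t\to0$,
\[
\E\,\ex^{-\xi^2/2}=1-\frac{t\kappa(s)}2+O(t^2),\qquad
\{1+t\widetilde\kappa(s)\}^{-1/2}=1-\frac{t\widetilde\kappa(s)}2+O(t^2).
\]
This forces $\widetilde\kappa(s)\le\kappa(s)$.

For (ii), let $\xi_k=(G_0,S_k)$ with independent components, where $G_0\sim\mathcal N(0,B_0)$.
The vector $S_k\in\R^k$ is compound Poisson with jumps $\pm\sqrt s\,e_j$.
Here $s$ has intensity $\rho$, and the sign and the index $j\le k$ are uniform.
With probability tending to one, the jumps fall in distinct coordinates.
Putting $c=\int\kappa(\mu s)\rho(ds)$, we obtain
\[
\E\,\ex^{-\mu\|\xi_k\|^2/2}\to\det(I+\mu B_0)^{-1/2}\ex^{-c/2}.
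\]
It remains to note that $\det(I+B_{\mu,k})=\det(I+\mu B_0)(1+c/k)^k$.

\subsection{Proof of Theorem~\ref{Tquant} and Corollary~\ref{Cvar}}

The function $t-\log(1+t)$ increases on $[0,\infty)$, so $\DD$ is monotone on positive semidefinite matrices.
Also $B_\mu\le\mu B$ and $s-\kappa(s)=2\psi(s)$. Therefore
\begin{equation}\label{detLambda}
\frac{\mu\pp}{2}-\frac12\log\det(I+B_\mu)=\DD(B_\mu)+\int\psi(\mu\|y\|^2)\,\nu(dy)\le\Lambda(\mu).
\end{equation}
Theorem~\ref{Tdet} and Markov's inequality now give (i).

The bounds in Corollary~\ref{Cvar} follow from $\DD(A)\le\tr A^2/4$ and $\psi(s)\le s^2/8$.
The formula for $\sigma^2$ holds because the fourth cumulant tensor of $\xi$ is $\int y^{\otimes4}\nu(dy)$.

If $\xi$ is symmetric, its characteristic function is $\ex^{-F}$.
Take $\mu=1$ and $\theta\sim\mathcal N(0,(I+B)^{-1})$.
A change of measure and Jensen's inequality yield
\begin{align*}
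\det(I+B)^{1/2}\,\E\,\ex^{-\|\xi\|^2/2}
&=\E\exp\int\Bigl(\cos\langle\theta,y\rangle-1+\frac{\langle\theta,y\rangle^2}{2}\Bigr)\nu(dy)\\
&\ge\exp\int\psi\bigl(y^\top(I+B)^{-1}y\bigr)\,\nu(dy).
\end{align*}
This step is familiar from Debye--H\"uckel bounds for charge symmetric gases; cf.\ \cite{Ke}.
Since $\psi(s)/s^2$ decreases, $\psi(cs)\ge c^2\psi(s)$ for $0\le c\le1$.
Taking $c=(1+\lambda)^{-1}$ and rescaling proves \eqref{revL}.

It remains to prove \eqref{lower}. For $\Delta=(\pp-\|\xi\|^2)/2$, we have shown that
\begin{equation}\label{sandwich}
(1-2\mu\lambda)\Lambda(\mu)\le\log\E\,\ex^{\mu\Delta}\le\Lambda(\mu),\qquad\mu>0.
\end{equation}
By \eqref{Lambda}, the derivative $\Lambda'$ is strictly increasing and concave, and $\Lambda(0)=\Lambda'(0)=0$.
In particular, $0\le\Lambda(\mu)\le\mu\Lambda'(\mu)$.
By continuity, there is a $\mu$ such that, with $b=\Lambda'(\mu)$,
\[
(1+3\eps)\mu b-\Lambda(\mu)=\xx .
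\]
Then $3\eps\mu b\le\xx\le(1+3\eps)\mu b$ and $z(\xx)\le2(1+3\eps)b$.
The assumptions on $\xx$ give
\[
2\mu\lambda\le\frac{4(1+3\eps)\lambda\xx}{3\eps z(\xx)}\le\frac{\eps^2}{2},\qquad
\frac{\eps^2\mu b}{2}\ge\frac{3}{2(1+3\eps)}>\log2 .
\]
Thus \eqref{sandwich} implies $\E\,\ex^{\mu\Delta}\ge2\exp\{\Lambda(\mu)-\eps^2\mu b\}$.
Monotonicity and concavity of $\Lambda'$ also give
\[
\Lambda\bigl((1-\eps)\mu\bigr)\le\Lambda(\mu)-\eps(1-\eps)\mu b,\qquad
\Lambda\bigl((1+\eps)\mu\bigr)\le\Lambda(\mu)+\eps(1+\eps)\mu b .
\]
Let $\Omega=\{\Delta>(1-2\eps)b\}$. By the first of these bounds,
\[
\E\bigl\{\ex^{\mu\Delta}1_{\Omega^c}\bigr\}\le\ex^{\eps(1-2\eps)\mu b}\,\E\,\ex^{(1-\eps)\mu\Delta}\le\exp\{\Lambda(\mu)-\eps^2\mu b\}.
\]
Hence $\E\{\ex^{\mu\Delta}1_\Omega\}\ge\exp\{\Lambda(\mu)-\eps^2\mu b\}$.
H\"older's inequality reads
$(\E\{\ex^{\mu\Delta}1_\Omega\})^{1+\eps}\le\P(\Omega)^\eps\,\E\,\ex^{(1+\eps)\mu\Delta}$.
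Together with the second bound, it yields
\[
\log\P(\Omega)\ge\Lambda(\mu)-(1+\eps)^2\mu b\ge-\xx .
\]
On $\Omega$ we have $\pp-\|\xi\|^2>z(\xx)(1-2\eps)/(1+3\eps)\ge(1-5\eps)z(\xx)$, as required.

\subsection{Proof of Proposition~\ref{Pcantelli}}

The condition implies $\E\xi=0$ and $\E\cosh\langle u,\xi\rangle\le\ex^{\|u\|^2/2}$ near zero.
The quadratic terms of the two sides agree, so $\E\langle u,\xi\rangle^4\le3\|u\|^4$ for all $u$.
Averaging over $u=\gamma$ gives $\Var\|\xi\|^2\le2d$.
The upper bound is now the one-sided Chebyshev inequality.

For equality, let $\xi=\sqrt T\,U$, where $U$ is uniform on the unit sphere and independent of $T$.
The variable $T$ equals $a=d-t$ with probability $2d/(2d+t^2)$ and $b=d+2d/t$ otherwise.
It has the same mean and variance as $\chi=\|\gamma\|^2$.
Its third central moment is $2d(2d/t-t)\le0$, so $\E T^3\le\E\chi^3$.

Let $H$ be the polynomial of degree at most three that matches $z^k$ and its derivative at $a$ and $b$.
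All derivatives of $z^k$ are nonnegative on $[0,\infty)$.
Hence the cubic coefficient of $H$ is nonnegative, and $H(z)\le z^k$ for $z\ge0$.
It follows that $\E T^k=\E H(T)\le\E H(\chi)\le\E\chi^k$ for all $k$.
Comparing power series gives $\E\,\ex^{\langle u,\xi\rangle}\le\E\,\ex^{\langle u,\gamma\rangle}$ for all $u$, and clearly $\Var(\xi)=I$.

\section{Lower deviations for sums of independent vectors}\label{Ssums}

For a random vector $X$, write $\Xt=X-X'$, where $X'$ is an independent copy.
No condition is imposed on the dependence between the coordinates of a summand.

\subsection{General summands}

\begin{theorem}\label{Tsums}
Let $\xi=\sum_{i=1}^nX_i$ for arbitrary independent vectors $X_i$ in $\R^d$. For all $\mu>0$,
\begin{equation}\label{sumdet}
L(\mu)\le\det\Bigl(I+\frac12\sum_{i=1}^n\E K(\sqrt\mu\,\Xt_i)\Bigr)^{-1/2},
\end{equation}
and the weight $\kappa$ cannot be increased at any $s>0$.
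Also, with $c_i=\E\,\ex^{-\mu\|\Xt_i\|^2/2}$,
\begin{equation}\label{sumc}
\log L(\mu)\le\frac12\sum_{i=1}^n\log c_i+\DD\Bigl(\sum_{i=1}^n\frac{\E K(\sqrt\mu\,\Xt_i)}{2c_i}\Bigr).
\end{equation}
If the $X_i$ are centered and $B=\Var(\xi)\neq0$ is finite, then \eqref{upper} holds with $\nu=\frac12\sum_i\mathrm{Law}(\Xt_i)$ in \eqref{Lambda}.
In that case $z^2(\xx)\le2\xx\bigl(2\vv^2+\frac12\sum_i\E\|\Xt_i\|^4\bigr)$.
\end{theorem}

\begin{proof}
The characteristic function $\varphi_i$ of $X_i$ satisfies $|\varphi_i(u)|^2=\E\cos\langle u,\Xt_i\rangle$.
For any $c_i>0$, the inequality $t\le c_i\ex^{t/c_i-1}$ gives
\[
|\varphi_i(u)|\le c_i^{1/2}\exp\Bigl\{\frac{1-c_i}{2c_i}-\frac{\E(1-\cos\langle u,\Xt_i\rangle)}{2c_i}\Bigr\}.
\]
For $c_i=1$ this is the classical symmetrization step; see \cite{Es,Ha}.
Now use $L(\mu)\le\E\prod_i|\varphi_i(\sqrt\mu\,\gamma)|$ and Theorem~\ref{Tdet} with $\nu=\sum_i\mathrm{Law}(\Xt_i)/(2c_i)$, ignoring the mass at zero.
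The choice $c_i=1$ gives \eqref{sumdet}.
For the $c_i$ in the statement, $\tr B_\mu=\sum_i(1-c_i)/c_i$, which gives \eqref{sumc}.

The deviation bounds follow from \eqref{sumdet} and \eqref{detLambda}, because $\frac12\sum_i\E\Xt_i\Xt_i^\top=B$.
For optimality, take one summand equal to $\sqrt s$ with probability $t$ and to zero otherwise, and let $t\to0$ as in the proof of Theorem~\ref{Topt}.
\end{proof}

\subsection{I.i.d.\ summands and a phase transition}

Let $\xi=n^{-1/2}\sum_{i=1}^nX_i$ with $n\ge2$, where the $X_i$ are i.i.d., centered, and $0<\E\|X_1\|^4<\infty$.
With $\pp$ and $\vv^2$ defined from $B=\Var(X_1)$, put
\begin{equation}\label{sigman}
\omega^2=\Var\|X_1\|^2,\qquad
\sigma_n^2=2\vv^2+\frac{\omega^2+2\vv^2}{n},\qquad
\xx_c=\Bigl(\frac{n\sigma_n}{\pp}\Bigr)^2 .
\end{equation}
Since $\Var\|\xi\|^2=2(1-1/n)\vv^2+\omega^2/n$, the ratio $\sigma_n^2/\Var\|\xi\|^2$ lies between $1$ and $(n+1)/(n-1)$.

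\begin{theorem}\label{Tiid}
In this setting, for all $\xx>0$ and $\delta=\sqrt{32\,\xx/\xx_c}$,
\begin{align}
\P\Bigl(\|\xi\|^2<\pp-\frac{1+\ex^{\delta}}{2}\,\sigma_n\sqrt{2\xx}\Bigr)&\le\ex^{-\xx},\label{iid1}\\
\P\Bigl(\|\xi\|^2<\pp-\sqrt{2\xx\,(\sigma_n^2+2\pp^2/n)}\Bigr)&\le\ex^{-\xx}.\label{iid2}
\end{align}
\end{theorem}

\begin{proof}
Expanding the square gives $\E\|\Xt_1\|^2=2\pp$ and $\Var\|\Xt_1\|^2=2\omega^2+4\vv^2$.
Thus \eqref{iid2} is the last assertion of Theorem~\ref{Tsums}.

For \eqref{iid1}, let $U=\mu\|\Xt_1\|^2/(2n)$, $b=\E U=\mu\pp/n$, and $c=\E\,\ex^{-U}\ge\ex^{-b}$.
For $t\le b$ we have $\ex^t\le1+t+\ex^bt^2/2$.
Applying this to $t=b-U$ gives
\[
\frac n2\log c\le-\frac{\mu\pp}{2}+\frac{\ex^b\mu^2(\omega^2+2\vv^2)}{8n}.
\]
The matrix in \eqref{sumc} is at most $\ex^b\mu B$. Hence
\[
\log L(\mu)\le-\frac{\mu\pp}{2}+\frac{\ex^{2b}\mu^2\sigma_n^2}{8}.
\]
Apply Markov's inequality with $\mu=2\sqrt{2\xx}/\sigma_n$, for which $2b=\delta$.
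\end{proof}

For $\xx\le\xx_c$, bound \eqref{iid1} reproduces the deviation in \eqref{intro} up to a factor $1+O(\sqrt{\xx/\xx_c}+1/n)$.
The term $\sqrt{\xx/\xx_c}$ cannot be improved in order, and no constant factor works for all $\xx>\xx_c$.
To state this, define
\[
\mathcal I(u)=(1+u)\log(1+u)-u\quad(u\ge0),\qquad C(\tau)=\frac{\mathcal I^{-1}(\tau)}{\sqrt{2\tau}}.
\]
Note that $C(\tau)=1+\sqrt{2\tau}/6+O(\tau)$ as $\tau\to0$, and $C(\tau)\to\infty$ as $\tau\to\infty$.

\begin{proposition}
For any $\tau>0$ and $0<C<C(\tau)$, there are $n$, $d$, and a bounded symmetric law of $X_1$ such that, with $\xx=\tau\xx_c$,
\[
\P\bigl(\|\xi\|^2<\pp-C\sigma_n\sqrt{2\xx}\bigr)>\ex^{-\xx}.
\]
\end{proposition}

\begin{proof}
Fix an integer $N$ and take $d=n^3$.
Let $X_1=0$ with probability $N/n$, and let it be uniform on $\{\pm e_1,\dots,\pm e_d\}$ otherwise.
As $n\to\infty$, we have $n^2\sigma_n^2\to N$ and $\xx_c\to N$.
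With probability tending to one, the nonzero summands are orthogonal.
Hence $n(\pp-\|\xi\|^2)$ converges in law to $M-N$, where $M$ is Poisson with mean $N$.
The lower limit of the probability in question is therefore at least
$\P(M-N>C\sqrt{2\tau}\,N)$.
By Cram\'er's theorem, this equals $\exp\{-N\mathcal I(C\sqrt{2\tau})+o(N)\}$, which exceeds $\ex^{-\tau N}$ for large $N$.
\end{proof}

\section{Frobenius loss of the empirical covariance}\label{Scov}

Let $X_1,\dots,X_n$, $n\ge2$, be i.i.d.\ centered vectors with covariance $\Sigma$, and let $\widehat\Sigma=n^{-1}\sum_iX_iX_i^\top$.
Then $\sqrt n(\widehat\Sigma-\Sigma)$ is a normalized sum of the matrices $M_i=X_iX_i^\top-\Sigma$, which we assume are not identically zero.
Theorem~\ref{Tsums} bounds the lower deviations of $n\|\widehat\Sigma-\Sigma\|_\Fr^2$ as soon as $\E\|X_1\|^4<\infty$, which is necessary for the loss to have a mean.
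If $\E\|X_1\|^8<\infty$, Theorem~\ref{Tiid} applies with
\[
\pp=\E\|M_1\|_\Fr^2,\qquad\vv^2=\E\langle M_1,M_2\rangle^2,\qquad\omega^2=\Var\|M_1\|_\Fr^2 .
\]
Neither result needs Gaussian data or a relation between $n$, $d$, and $\xx$.
For comparison with \cite{Sp}, we write out the Gaussian case.

\begin{corollary}\label{Cgauss}
Let $X_i\sim\mathcal N(0,\Sigma)$ with $\Sigma\ne0$. Put $\tau_k=\tr\Sigma^k$ and $r=\tau_1^2/\tau_2\le d$.
Then $\pp=\tau_1^2+\tau_2$, $\vv^2=2(\tau_2^2+\tau_4)$, and for all $\xx>0$
\[
\P\Bigl(n\|\widehat\Sigma-\Sigma\|_\Fr^2<\pp-2\vv\sqrt{\xx}\;\ex^{6r\sqrt\xx/n}\sqrt{1+15r/n}\Bigr)\le\ex^{-\xx}.
\]
\end{corollary}

\begin{proof}
The covariance operator of $M_1$ maps a symmetric matrix $\Gamma$ to $2\Sigma\Gamma\Sigma$.
Its eigenvalues are $2\lambda_i\lambda_j$, $i\le j$, where the $\lambda_i$ are those of $\Sigma$.
This gives $\pp$ and $\vv^2$.
Next, $\|M_1\|_\Fr^2=\|X_1\|^4-2X_1^\top\Sigma X_1+\tau_2$.
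The cumulants of $\chi_1^2$ give
\begin{gather*}
\Var\|X_1\|^4=8\tau_1^2\tau_2+32\tau_1\tau_3+8\tau_2^2+48\tau_4,\\
\Cov(\|X_1\|^4,X_1^\top\Sigma X_1)=4\tau_1\tau_3+8\tau_4,\qquad\Var(X_1^\top\Sigma X_1)=2\tau_4 .
\end{gather*}
Therefore $\omega^2=8\tau_1^2\tau_2+16\tau_1\tau_3+8\tau_2^2+24\tau_4\le56r\tau_2^2$.
By \eqref{sigman}, $4\tau_2^2\le\sigma_n^2\le2\vv^2(1+15r/n)$.
As $\pp\le2\tau_1^2$, we also have $\xx_c\ge(n/r)^2$. Now apply \eqref{iid1}.
\end{proof}

For $\Sigma=I_d$ and fixed $\xx$, Corollary~\ref{Cgauss} attains the Gaussian deviation $2\vv\sqrt\xx$ asymptotically once $n\gg d$.
The additional term in \cite[Theorem~4.2]{Sp} becomes negligible on this scale only for $n\gg d^3$, and \cite[Theorem~2.6]{PNS} requires $n\gtrsim d^4$.

The factor $2$ in $\vv^2$ is necessary.
It is missing from the value $\tau_2^2+\tau_4$ used in \cite[Theorem~4.2]{Sp}, which has to be doubled.
Indeed, for $\Sigma=I_d$ and $n\to\infty$, the loss $n\|\widehat\Sigma-\Sigma\|_\Fr^2$ converges in law to $2\chi_k^2$ with $k=d(d+1)/2$.
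For $\xx=9$, the deviation $2\sqrt{\xx(\tau_2^2+\tau_4)}$ equals three standard deviations of this limit.
As $d\to\infty$, its probability tends to $\P(\gamma_1<-3)>10^{-3}>2\ex^{-9}$.

\appendix

\section{A correlation inequality}\label{Acorr}

In both appendices, $S$ is a symmetric compound Poisson vector with characteristic function $\ex^{-F}$, where $F(u)=\int(1-\cos\langle u,y\rangle)\nu(dy)$ and $\nu$ is finitely supported.
The next lemma is a version of the inequality of \cite{RSD} for lattice Gaussians, which Price \cite{Pr} transferred to random walks on finite Abelian groups.
We prove it by the duplication argument of \cite{Gi}; see also \cite{FP}.

\begin{lemma}\label{Lcorr}
Let $\theta\sim\mathcal N(0,C)$ and $f(w)=\E\{\cos\langle\theta,w\rangle\ex^{-F(\theta)}\}/\E\,\ex^{-F(\theta)}$.
Then $f>0$, and for all $a,b$
\[
f(a)^2f(b)^2\le f(a+b)\,f(a-b).
\]
\end{lemma}

\begin{proof}
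Denote the numerator by $q(w)$.
It equals $\E\exp\{-(S+w)^\top C(S+w)/2\}$, so it is positive.
Let $\theta'$ be an independent copy of $\theta$.
Then $U=(\theta+\theta')/2$ and $W=(\theta-\theta')/2$ are i.i.d.\ and symmetric, and
\[
\ex^{-F(\theta)-F(\theta')}=\mathcal K(U,W):=\exp\Bigl\{-2\nu(\R^d)+2\int\cos\langle U,y\rangle\cos\langle W,y\rangle\,\nu(dy)\Bigr\}.
\]
The kernel $\mathcal K$ is positive semidefinite and even in each argument. Hence
\[
q(a)q(b)=\E\bigl\{\cos\langle U,a+b\rangle\cos\langle W,a-b\rangle\,\mathcal K(U,W)\bigr\}=:[a+b,a-b].
\]
In particular, $[w,w]=q(w)q(0)$.
The claim is the Cauchy--Schwarz inequality for $\mathcal K$.
\end{proof}

\begin{lemma}\label{Lproj}
For a unit vector $e$ and $Y=\langle e,S\rangle$, the functions \eqref{fdef} satisfy $f_S(w)\le f_Y(\langle e,w\rangle)$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto $e^\perp$.
For $t\ge0$, let $\P_t$ have density proportional to
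$\exp\{-\|\theta\|^2/2-t\|\Pi\theta\|^2/2-F(\theta)\}$, and put $f_t(w)=\E_t\cos\langle\theta,w\rangle$.
Lemma~\ref{Lcorr} gives $2f_t(w)f_t(b)\le f_t(w+b)+f_t(w-b)$, that is,
\[
\Cov_t\bigl(\cos\langle\theta,w\rangle,\,1-\cos\langle\theta,b\rangle\bigr)\le0 .
\]
Divide by $\|b\|^2$ and let $b\to0$ along each vector of an orthonormal basis of $e^\perp$.
Summing the results gives
\[
\frac{d}{dt}f_t(w)=-\frac12\Cov_t\bigl(\cos\langle\theta,w\rangle,\|\Pi\theta\|^2\bigr)\ge0 .
\]
Finally, $f_0=f_S$, and $f_t(w)\to f_Y(\langle e,w\rangle)$ as $t\to\infty$.
\end{proof}

\section{The univariate estimate}\label{Auni}

\begin{lemma}\label{Luni}
Let $Y$ be a real symmetric compound Poisson variable with a finitely supported L\'evy measure and variance $m$.
Then for every $\alpha>0$
\begin{equation}\label{uni}
2\{1-f_Y(\alpha)\}\ge\frac{\alpha^2}{\ell(\alpha^2)+m}.
\end{equation}
\end{lemma}

Equality holds for $m=0$. Below $m>0$, $s=\alpha^2$, $\ell=\ell(s)$, and $f=f_Y$.

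\subsection{Proof for $m\ge1$}

By \eqref{fdef}, $f(\alpha)=\ex^{-R}$ for some $R\in(0,\infty)$. Define
\[
h(t)=\frac1{\ex^t-1},\qquad H(V)=V+h(1/V),\qquad J=\frac{1+m}{s}.
\]
Since $-h'(t)=\{2\sinh(t/2)\}^{-2}\le t^{-2}$, the function $h(t)-1/t$ increases, and $1\le H'\le2$.
Inequality \eqref{uni} is equivalent to $h(R)\le2J+h(s/2)-2/s$.
The assumption $m\ge1$ means $s/2\ge1/J$, so it suffices to prove
\begin{equation}\label{HJ}
h(R)\le H(J).
\end{equation}

The variable $(Y+\gamma)/\alpha$ has variance $J$ and density proportional to $f(\alpha\,\cdot)$.
Given its fractional part $t$, its integer part has the law $\pi_k\propto f(\alpha(t+k))$, $k\in\Z$.
For some $t$, the variance $V$ of this law is at most $J$.
By Lemma~\ref{Lcorr},
\begin{equation}\label{turan}
\pi_{k+1}\pi_{k-1}\ge\ex^{-2R}\pi_k^2,\qquad k\in\Z .
\end{equation}
We show that \eqref{turan} implies $H(V)\ge h(R)$, which proves \eqref{HJ}.

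\emph{The case $R\ge2$.}
Put $q=\ex^{-R}$ and $\pi^*=\max_k\pi_k$.
By \eqref{turan}, the two neighbors of a mode have total mass at least $2q\pi^*$, so $\pi^*\le1/(1+2q)$.
Two independent draws from $\pi$ differ by at least one unless they coincide.
Hence $V\ge(1-\sum_k\pi_k^2)/2$.
This is at least $\pi^*(1-\pi^*)$ if $\pi^*\ge1/2$, and at least $1/4$ otherwise.
As $6q+4q^2\le1$, we get
\[
H(V)\ge V\ge\frac{2q}{(1+2q)^2}\ge\frac{q}{1-q}=h(R).
\]

\emph{The case $R<2$.}
Choose $\beta$ so that the law $\pi_k'\propto\ex^{-Rk^2+\beta k}$ has the same mean as $\pi$.
This is possible because its mean is continuous in $\beta$ and grows by one when $\beta$ grows by $2R$.
By \eqref{turan}, $\log(\pi_k/\pi_k')$ is convex in $k$.
Thus $\{k:\pi_k<\pi'_k\}$ is an interval.
It cannot be unbounded, since the masses and the means agree.
If it is empty, then $\pi=\pi'$. If it equals $[k_1,k_2]$, then
\[
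\sum_k\bigl(k-k_1+\tfrac12\bigr)\bigl(k-k_2-\tfrac12\bigr)(\pi_k-\pi_k')\ge0 .
\]
In both cases $V$ is at least the variance $V'$ of $\pi'$.

Jacobi's triple product reads
\[
\sum_k\ex^{-Rk^2+\beta k}=\prod_{j\ge1}(1-\ex^{-2jR})(1+\ex^{\beta-(2j-1)R})(1+\ex^{-\beta-(2j-1)R}).
\]
Two derivatives of its logarithm in $\beta$ give $V'=\sum_{j\in\Z}\varrho(\beta+(2j-1)R)$, where $\varrho(t)=\{2\cosh(t/2)\}^{-2}$.
The Fourier transform of $\varrho$ is $\pi u/\sinh(\pi u)$.
With $t=\pi^2/R>\pi^2/2$, Poisson summation yields
\[
V'\ge\frac1{2R}\Bigl(1-2\sum_{j\ge1}\frac{jt}{\sinh(jt)}\Bigr).
\]
On $[\pi^2/2,\infty)$, both $t^4/\sinh t$ and $t^3/\sinh t$ decrease, and the latter is less than $2$. Hence
\[
2\sum_{j\ge1}\frac{jt}{\sinh(jt)}\le\frac{2t}{\sinh t}\sum_{j\ge1}j^{-3}\le\frac{4\cdot1.21\,R^2}{\pi^4}\le\frac{R^2}{20}.
\]
So $V\ge1/(2R)-R/40$.
Using $1\le H'\le2$ and $\sinh R\ge R+R^3/6$, we conclude that
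\[
H(V)-h(R)\ge H\Bigl(\frac1{2R}\Bigr)-h(R)-\frac R{20}
=\frac1{2R}-\frac1{2\sinh R}-\frac R{20}
\ge\frac{R}{12+2R^2}-\frac R{20}\ge0 .
\]

\subsection{Proof for $m\le1$}

Put $Z(\mu)=\E\,\ex^{-\mu Y^2/2}$ and $\eta=m/(1+m)\le1/2$.
We first show that
\begin{equation}\label{CR}
\frac{\E\{Y^2\ex^{-\mu Y^2/2}\}}{Z(1)}\le\frac{\eta}{\{1-(1-\mu)\eta\}^{3/2}},\qquad0\le\mu\le1 .
\end{equation}
This is a Cram\'er--Rao argument; cf.\ the Debye--H\"uckel bound of \cite{Me}.
Let $\theta$ have density proportional to $\ex^{-\Phi}$, where $\Phi(\theta)=\theta^2/2+F(\theta)$ and $\ex^{-F}$ is the characteristic function of $Y$.
Integration by parts gives $\E\,\theta\Phi'=1$ and $\E(\Phi')^2=\E\Phi''\le1+m$.
Hence $\E\theta^2\ge1/(1+m)$.
By \eqref{fdef},
\[
\E\theta^2=-f''(0)=1-\E\{Y^2\ex^{-Y^2/2}\}/Z(1).
\]
Applying this to $\sqrt\mu\,Y$, we find
\[
-2Z'(\mu)=\E\{Y^2\ex^{-\mu Y^2/2}\}\le\frac{m\,Z(\mu)}{1+\mu m}.
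\]
Integration over $[\mu,1]$ gives $Z(\mu)/Z(1)\le\{(1+m)/(1+\mu m)\}^{1/2}$.
The last two bounds prove \eqref{CR}.

Let $k(t)=2(\cosh t-1)/t^2=\{\sinh(t/2)/(t/2)\}^2$, so that $k(t)\le\ex^{t^2/12}$.
By symmetry of $Y$,
\[
f(\alpha)-\ex^{-s/2}=\frac{sm}{2}\,A,\qquad
A=\frac{\ex^{-s/2}\,\E\{Y^2k(\alpha Y)\ex^{-Y^2/2}\}}{m\,Z(1)}.
\]
Since $1-\ex^{-s/2}=s/(2\ell)$, inequality \eqref{uni} is equivalent to
\begin{equation}\label{goal}
\ell(\ell+m)\,A\le1 .
\end{equation}

\emph{The case $s\le6$.}
Put $x=s/2\le3$ and $\delta=x/2+x^2/12$.
Then $\ell=\frac x2+\frac x2\coth\frac x2\le1+\delta$.
By \eqref{CR} with $\mu=1-s/6$,
\[
\ell(\ell+m)A\le\ex^{-x}(1+\delta)(1+\delta-\eta\delta)(1-x\eta/3)^{-3/2}.
\]
The derivative of the right side in $\eta$ has the sign of $x\delta(1/2-\eta/6)-x^2/12$, which is positive.
So we may take $\eta=1/2$, and it remains to check that
\[
P(x):=(1+\delta)\Bigl(1+\frac\delta2\Bigr)=1+\frac{3x}4+\frac{x^2}4+\frac{x^3}{24}+\frac{x^4}{288}\le\ex^x\Bigl(1-\frac x6\Bigr)^{3/2}.
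\]
The derivative of the ratio of the right side to $P$ has the sign of
\[
(9-2x)P-(12-2x)P'=\frac x4+\frac{x^2}4-\frac{x^3}{24}-\frac{7x^4}{288}-\frac{x^5}{144}.
\]
This polynomial changes sign once on $(0,\infty)$, from plus to minus.
The minimum of the ratio on $[0,3]$ is thus at an endpoint.
At $x=0$ the ratio is one, and at $x=3$ we have $P(3)<7<\ex^3/2^{3/2}$.

\emph{The case $s>6$.}
We claim that for all $t\ge0$ and $s\ge6$
\begin{equation}\label{kernel}
s^2\ex^{-s/2-t^2/(2s)}\,k(t)\le1.82 .
\end{equation}
Put $w=\sqrt{4+t^2}$.
As a function of $s$, the left side increases up to $s=2+w$ and decreases afterwards.
If $w\le4$, its maximum over $s\ge6$ is at $s=6$ and is at most $36\ex^{-3}<1.8$.
If $w>4$, use $k(t)\le\ex^t/t^2$ and $w-t\ge2/w$.
The value at $s=2+w$ is then at most
\[
\frac{w+2}{w-2}\,\ex^{-2/w}\le3\ex^{-1/2}<1.82,
\]
because this expression decreases in $w$. This proves \eqref{kernel}.

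Apply \eqref{kernel} with $t=\alpha|Y|$, and \eqref{CR} with $\mu=0$.
This gives $A\le1.82\sqrt2/s^2$.
Also $\ell/s\le1/\{2(1-\ex^{-3})\}<0.53$ and $m/s\le1/6$. Therefore
\[
\ell(\ell+m)A\le0.53\,\Bigl(0.53+\frac16\Bigr)\,1.82\sqrt2<1 .
\]
This proves \eqref{goal} and completes the proof of Lemma~\ref{Luni}.

\begin{thebibliography}{99}

\bibitem{Es} C.-G. Esseen (1968). On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 9, 290--308.

\bibitem{FP} J. Fr\"ohlich and Y. M. Park (1978). Correlation inequalities and the thermodynamic limit for classical and quantum continuous systems. \emph{Comm. Math. Phys.} 59, 235--266.

\bibitem{Gi} J. Ginibre (1970). General formulation of Griffiths' inequalities. \emph{Comm. Math. Phys.} 16, 310--328.

\bibitem{Ha} G. Hal\'asz (1977). Estimates for the concentration function of combinatorial number theory and probability. \emph{Period. Math. Hungar.} 8, 197--211.

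\bibitem{HKZ} D. Hsu, S. M. Kakade, and T. Zhang (2012). A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.} 17, no.~52.

\bibitem{Ke} T. Kennedy (1982). A lower bound on the partition function for a classical charge symmetric system. \emph{J. Stat. Phys.} 28, 633--638.

\bibitem{LM} B. Laurent and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 1302--1338.

\bibitem{Me} N. D. Mermin (1968). Exact lower bounds for some equilibrium properties of a classical one-component plasma. \emph{Phys. Rev.} 171, 272--275.

\bibitem{NSSU} A. Naumov, S. Samsonov, V. Spokoiny, and V. Ulyanov. Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.

\bibitem{Ol} R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.

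\bibitem{Pr} T. M. Price. An inequality for the heat kernel on an Abelian Cayley graph. arXiv:1612.07306.

\bibitem{PNS} N. Puchkin, F. Noskov, and V. Spokoiny. Sharper dimension-free bounds on the Frobenius distance between sample covariance and its expectation. arXiv:2308.14739.

\bibitem{RSD} O. Regev and N. Stephens-Davidowitz. An inequality for Gaussians on lattices. arXiv:1502.04796.

\bibitem{RV} M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high dimensional distributions. arXiv:1402.4492.

\bibitem{Sk} M. Sk\'orski. A sharp Hanson--Wright inequality by diagonal tilting. arXiv:2612.51047.

\bibitem{Sp} V. Spokoiny. Deviation bounds for the norm of a random vector under exponential moment conditions with applications. arXiv:2309.02302.

\bibitem{Sp2} V. Spokoiny. Concentration of a high dimensional sub-gaussian vector. arXiv:2305.07885.

\bibitem{Zh} M. Zhilova. Sharp Berry--Esseen inequalities over ellipsoids. arXiv:2612.00195.

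\end{thebibliography}

\end{document}
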